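\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand\R{\mathbf{R}}
\newcommand\Rd{{\mathbf{R}^d}}
\newcommand\E{\mathbf{E}}
\newcommand\PP{\mathbf{P}}
\newcommand\1{\mathbf{1}}
\newcommand\e{\mathrm{e}}
\newcommand\dif{\mathrm{d}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sum-of-norms clustering merges nearby balls all at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering turns a dataset into a hierarchy of partitions. We determine this hierarchy for a large uniform sample from two unit balls in $\Rd$ whose centers are $2r$ apart. There is a constant $\kappa_d$ such that the hierarchy contains the partition into the two balls with high probability if and only if $r>\kappa_d$. If $r<\kappa_d$ and $d\ge3$, then with high probability it contains no nontrivial partition: every datapoint remains a singleton until all of them merge in one step. In the plane, the only other clusters are pairs. We show that $\kappa_d<\sqrt2$ in every dimension, compute $\kappa_3$ exactly, and determine $\kappa_d$ up to an error $O(d^{-3})$. This proves two conjectures of Dunlap and Mourrat: the threshold tends to $\sqrt2$, and the uniform measure on a ball is shattered until it becomes cohesive.
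\end{abstract}

\section{Introduction}

\subsection{Sum-of-norms clustering}

Sum-of-norms (SON) clustering is a convex substitute for the $K$-means problem, proposed by \citet{PDSD05}, \citet{HVBJ11} and \citet{LOL11}. It assigns to datapoints $x_1,\dots,x_N\in\Rd$ the representatives $y_1,\dots,y_N\in\Rd$ minimizing
\[
\frac1N\sum_{n=1}^N|y_n-x_n|^2+\frac{\lambda}{N^2}\sum_{k,n=1}^N|y_k-y_n|,
\]
and groups together the points that share a representative. The partition coarsens as the parameter $\lambda\ge0$ grows \citep{CGR17}, so the full output is a tree. Sufficient conditions for a given partition to appear in the tree were found by \citet{ZXLY14}, \citet{PDJB17} and \citet{STY21}, among others. Our aim is to describe the whole tree in a basic random model.

We use the formulation for measures due to \citet{DM24}. Throughout, $d\ge2$, and $\nu$ denotes a nonzero finite Borel measure on $\Rd$ with compact support and centroid $c_\nu$. We write $u_{\nu,\lambda}$ for the unique minimizer over $L^2(\nu;\Rd)$ of
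\[
J_{\nu,\lambda}(u)\coloneqq\int|u(x)-x|^2\,\dif\nu(x)+\lambda G_\nu(u),\qquad
G_\nu(u)\coloneqq\iint|u(x)-u(y)|\,\dif\nu(x)\,\dif\nu(y).
\]
The discrete problem is the case of an empirical measure. The measure $\nu$ is called \emph{$\lambda$-cohesive} if $u_{\nu,\lambda}$ is a.e.\ constant, and \emph{$\lambda$-shattered} if $u_{\nu,\lambda}$ is injective on a set of full measure. Let $\lambda_1(\nu)$ be the least $\lambda$ for which $\nu$ is $\lambda$-cohesive, and $\lambda_*(\nu)$ the supremum of those for which it is $\lambda$-shattered. With $\sigma$ the uniform probability measure on the open unit ball $B_1(0)$, we set
\[
\kappa_d\coloneqq\lambda_1(\sigma).
\]

\subsection{The stochastic ball model}

Fix $r\ge1$, put $U_\pm\coloneqq B_1(\pm r\e_1)$, and let $\mu$ be the uniform probability measure on $U_-\cup U_+$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and write
\[
\mu_N\coloneqq\frac1N\sum_{n=1}^N\delta_{X_n},\qquad [N]\coloneqq\{1,\dots,N\},\qquad I_N^\pm\coloneqq\{n\in[N]:X_n\in U_\pm\},\qquad\lambda_{\mathrm c}\coloneqq\lambda_1(\mu).
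\]
A \emph{$\lambda$-cluster} is a nonempty level set of the map $n\mapsto u_{\mu_N,\lambda}(X_n)$ on $[N]$. Events hold \emph{with high probability} if their probabilities tend to one as $N\to\infty$, with $d$ and $r$ fixed.

The best results we know of for this model are those of \citet[Theorem~1.1 and the discussion after it]{DM24}. They involve the first of the two constants
\begin{equation}\label{e.gamma}
\gamma_d\coloneqq\frac{(d+1)(2d+1)}{2d(d+2)}\,\overline\gamma_d,\qquad
\overline\gamma_d\coloneqq\frac{\Gamma(\frac{d+1}2)\,\Gamma(d+\frac12)}{\Gamma(\frac d2+1)\,\Gamma(d)}.
\end{equation}
If $r<\gamma_d$, they show that with high probability a fixed $\lambda>\lambda_{\mathrm c}$ gives one cluster, and a fixed $\lambda<\lambda_{\mathrm c}$ gives at least three. If $r>2^{1-1/d}$, they show that a suitable $\lambda$ recovers the two balls. This leaves open the range $\gamma_d\le r\le2^{1-1/d}$, which approaches $[\sqrt2,2]$ in high dimension. It also leaves open how many clusters there really are, and whether a data-dependent choice $\lambda=\lambda_{\mathrm c}+o(1)$ could separate nearby balls.

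Our main result treats all $r$, and all values of $\lambda$ simultaneously. Let $k_2\coloneqq2$ and $k_d\coloneqq1$ for $d\ge3$, and define
\[
\mathcal T_N\coloneqq\{V\subseteq[N]\ :\ |V|>k_d\text{ and $V$ is a $\lambda$-cluster for some $\lambda\ge0$}\}.
\]

\begin{thm}\label{t.main}
Let $d\ge2$ and $r\ge1$.
\begin{enumerate}
\item If $r<\kappa_d$, then with high probability $\mathcal T_N=\{[N]\}$.
\item If $r>\kappa_d$, then with high probability $\mathcal T_N=\{I_N^-,I_N^+,[N]\}$. The values of $\lambda$ that produce the partition $\{I_N^-,I_N^+\}$ form an interval, whose endpoints converge almost surely to $2\kappa_d$ and $2r$.
\item If $r=\kappa_d$, then with high probability $\mathcal T_N\subseteq\{I_N^-,I_N^+,[N]\}$. The probability that some $\lambda$ produces the partition $\{I_N^-,I_N^+\}$ has upper limit less than one.
\end{enumerate}
In each case $\lambda_1(\mu_N)\to\lambda_{\mathrm c}$ almost surely. We have $2r<\lambda_{\mathrm c}<2\kappa_d$ if $r<\kappa_d$, and $\lambda_{\mathrm c}=2r$ otherwise.
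\end{thm}

Thus, for $d\ge3$ and $r<\kappa_d$, the number of clusters drops from $N$ to $1$ at a single value of $\lambda$, and no rule for tuning $\lambda$ can help. \citet{NM21} observed such a collapse for equally spaced points on a line. Theorem~\ref{t.main} shows that it is the typical outcome for random data that do come from two groups. For fixed $\lambda$, we can also count the pairs that appear in the plane.

\begin{cor}\label{c.count}
Fix $\lambda<\min(\lambda_{\mathrm c},2\kappa_d)$, and let $K_N$ be the number of $\lambda$-clusters.
\begin{enumerate}
\item If $d\ge3$, then $K_N=N$ with high probability. If $d=2$, then $N-K_N$ converges in law to a Poisson variable with mean $\lambda^2$.
\item For every integer $k$ there is an $\eps>0$ such that, with high probability, there are $k$ groups of at least $\eps N$ datapoints each, with the representatives of points in different groups at distance at least $\eps$.
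\end{enumerate}
\end{cor}

The case $k=3$, $r<\gamma_d$ of the second statement is due to \citet{DM24}.

\subsection{The value of the threshold}

The role of $\lambda_1(\sigma)$ for fixed $\lambda$ is already visible in the proofs of \citet{DM24}: their two conditions on $r$ come from the estimate $\gamma_d\le\lambda_1(\sigma)\le2^{1-1/d}$ of their Proposition~2.7. They predicted that neither bound is sharp, and conjectured that the threshold tends to $\sqrt2$. The next theorem confirms both predictions.

\begin{thm}\label{t.kappa}
\leavevmode
\begin{enumerate}
\item For every $d\ge2$, we have $\gamma_d<\kappa_d\le\overline\gamma_d<\sqrt2$. Moreover, $\lim_{d\to\infty}\kappa_d=\sqrt2$.
\item The number $\kappa_3$ is the unique solution in $(1,5/4)$ of $2\kappa+\sum_{n\ge1}a_n\kappa^n=3$, where
\begin{equation}\label{e.rec}
a_1=\frac25,\qquad a_n=\frac{n+1}{2n+3}\sum_{j=1}^{n-1}a_ja_{n-j}\quad(n\ge2).
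\end{equation}
\item As $d\to\infty$, we have $\kappa_d=\gamma_d\left(1+\frac1{4d^2}+O(d^{-3})\right)$.
\end{enumerate}
\end{thm}

In particular, a distance of $2\sqrt2$ between the centers suffices for recovery in every dimension. In the plane, the upper bound on the threshold decreases from $\sqrt2$ to $\overline\gamma_2=3\pi/8\simeq1.178$. Summing the series numerically gives $\kappa_3\simeq1.169$, where the earlier bounds were $7/6$ and $2^{2/3}\simeq1.587$. We have no closed form for $\kappa_d$ in general, but Proposition~\ref{p.minmax} expresses it as both a maximum and a minimum over functions of one variable.

\subsection{The structure of clusters}

Behind Theorem~\ref{t.main} is a complete description of the clusters of $\sigma$ and $\mu$. The first statement below was conjectured on numerical evidence by \citet[Section~3.2]{DM24}.

\begin{thm}\label{t.cont}
\leavevmode
\begin{enumerate}
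\item We have $\lambda_*(\sigma)=\lambda_1(\sigma)$.
\item If $\lambda<\min(\lambda_{\mathrm c},2\kappa_d)$, then $\mu$ is $\lambda$-shattered. If $\lambda\ge2\kappa_d$, then $u_{\mu,\lambda}=\pm(r-\lambda/2)_+\e_1$ on $U_\pm$.
\end{enumerate}
\end{thm}

We start from the fact, due to \citet[Theorem~3]{NM21} and extended to measures by \citet[Proposition~1.8]{DM24}, that clusters lie in disjoint balls with radii proportional to their masses. It suggests the following definition.

\begin{defn}
A closed ball $B$ with center $c$ and radius $\rho$ is a \emph{$\lambda$-cell} for $\nu$ if $\nu(B)>0$, $\rho=\lambda\nu(B)$, and $\nu|_B$ is $\lambda$-cohesive with centroid $c$.
\end{defn}

For an absolutely continuous measure, every cluster of positive mass is a cell, and elementary geometry leaves very few candidates. This gives Theorem~\ref{t.cont}. It says nothing about $\lambda=\lambda_{\mathrm c}+o(1)$, because $u_{\mu,\lambda_{\mathrm c}}$ is constant. To reach this regime, we rescale $u_{\mu,\lambda}$ as $\lambda\uparrow\lambda_{\mathrm c}$, and use the limit to show that no proper part of $\mu$ is $\lambda_{\mathrm c}$-cohesive when $r<\kappa_d$. Compactness then excludes large proper clusters of $\mu_N$, uniformly in $\lambda$. Small clusters are excluded by counting, since $k$ points can only form a cluster if they fit in a ball of radius $O(k/N)$.

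Section~\ref{s.kkt} develops the general tools. Sections~\ref{s.one} and~\ref{s.two} treat one and two balls, and Section~\ref{s.stab} passes to finite samples. Two geometric lemmas are deferred to Section~\ref{s.tech}.

\section{Consequences of the KKT conditions}\label{s.kkt}

Let $\sgn z\coloneqq z/|z|$, with $\sgn0\coloneqq0$. A \emph{sign field} for $v\in L^2(\nu;\Rd)$ is a measurable $w\colon\Rd\times\Rd\to\Rd$ such that, for $\nu^{\otimes2}$-a.e.\ $(x,y)$,
\[
w(x,y)=-w(y,x),\qquad|w(x,y)|\le1,\qquad w(x,y)=\sgn(v(x)-v(y))\ \text{ if }v(x)\ne v(y).
\]
We rely on the following two results, whose discrete versions go back to \citet{CGR17}; see also \citet{JVZ20}.

\begin{thm}[{\citealp[Theorem~4.1 and Proposition~5.1]{DM24}}]\label{t.kkt}
\leavevmode
\begin{enumerate}
\item We have $u=u_{\nu,\lambda}$ if and only if $u$ has a sign field $w$ with $x-u(x)=\lambda\int w(x,y)\,\dif\nu(y)$ for $\nu$-a.e.\ $x$.
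\item Suppose that $\nu(A)>0$ and that $\nu|_A$ is $\lambda$-cohesive. Let $\pi$ send every point of $A$ to the centroid of $\nu|_A$ and fix all other points. Then $u_{\nu,\lambda}=u_{\pi_*\nu,\lambda}\circ\pi$ a.e. In particular, $u_{\nu,\lambda}$ is a.e.\ constant on $A$.
\end{enumerate}
\end{thm}

By antisymmetry of $w$, the mean of $u_{\nu,\lambda}$ is $c_\nu$. So $\nu$ is $\lambda$-cohesive if and only if it has a \emph{$\lambda$-certificate}, that is, an antisymmetric $w$ with $|w|\le1$ and
\begin{equation}\label{e.cert}
x-c_\nu=\lambda\int w(x,y)\,\dif\nu(y)\qquad\text{for $\nu$-a.e.\ }x.
\end{equation}
Set $L_\nu(v)\coloneqq2\int(x-c_\nu)\cdot v(x)\,\dif\nu(x)$. Expanding $J_{\nu,\lambda}(c_\nu+tv)$ in $t>0$ shows that $\nu$ is $\lambda$-cohesive if and only if $L_\nu\le\lambda G_\nu$. Unless $\nu$ is a point mass, this means that
\begin{equation}\label{e.ratio}
\lambda_1(\nu)=\sup\{L_\nu(v)/G_\nu(v)\ :\ v\in L^2(\nu;\Rd)\text{ nonconstant}\}.
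\end{equation}
By density, it is enough to test continuous functions $v$. We record three consequences.

First, by scaling, the uniform measure of mass $m$ on a ball of radius $\rho$ has $\lambda_1=\kappa_d\rho/m$. In particular, $\lambda_1(\mu|_{U_\pm})=2\kappa_d$.

Second, suppose that $A$ and its complement have positive masses $m,m'$ and centroids $c,c'$. For $v=z\1_A$ with $z\in\Rd$, we have $G_\nu(v)=2mm'|z|$ and $L_\nu(v)=\frac{2mm'}{m+m'}(c-c')\cdot z$. Therefore
\begin{equation}\label{e.twopart}
|c-c'|\le\lambda_1(\nu)\,\nu(\Rd).
\end{equation}

Third, let $R(\nu)\coloneqq\max_{x\in\supp\nu}|x-c_\nu|$. If $\nu$ is a probability measure, then
\begin{equation}\label{e.Lpairs}
L_\nu(v)=\iint(x-y)\cdot(v(x)-v(y))\,\dif\nu(x)\,\dif\nu(y).
\end{equation}
Together with \eqref{e.cert}, this gives the known bounds $R(\nu)\le\lambda_1(\nu)\le\diam(\supp\nu)$.

We call $v$ \emph{critical} for $\nu$ if it attains the supremum in \eqref{e.ratio}. If $w$ is a $\lambda_1(\nu)$-certificate, then $L_\nu(v)=\lambda_1(\nu)\iint w(x,y)\cdot(v(x)-v(y))\,\dif\nu^{\otimes2}$. Hence
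\begin{equation}\label{e.slack}
\text{every $\lambda_1(\nu)$-certificate is a sign field for every critical function.}
\end{equation}
We say that $v$ is \emph{$\lambda$-stationary} if either $v=u_{\nu,\lambda}$, or $v$ is critical and $\lambda=\lambda_1(\nu)$. We say that $v$ is \emph{diffuse} if all its level sets are $\nu$-null. For minimizers, the next lemma is the bounding-ball property quoted in the introduction. The same argument covers critical functions.

\begin{lem}\label{l.level}
Let $v$ be $\lambda$-stationary. If $v$ is diffuse, then it is injective on a set of full measure. If $V$ is a level set of $v$ with mass $m>0$ and centroid $c$, then the following hold.
\begin{enumerate}
\item The measure $\nu|_V$ is $\lambda$-cohesive.
\item We have $|x-c|\le\lambda m$ for a.e.\ $x\in V$, and $|x-c|\ge\lambda m$ for a.e.\ $x\notin V$. The latter inequality is strict if $v=u_{\nu,\lambda}$.
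\item If another level set has mass $m'>0$ and centroid $c'$, then $|c-c'|\ge\lambda(m+m')$.
\end{enumerate}
In particular, if $\nu$ is absolutely continuous, then $V$ agrees with a $\lambda$-cell up to a $\nu$-null set.
\end{lem}

\begin{proof}
Let $g(b)\coloneqq b$ if $v=u_{\nu,\lambda}$, and $g(b)\coloneqq c_\nu$ if $v$ is critical. Define
\[
m(b)\coloneqq\nu(v^{-1}(b)),\qquad P(b)\coloneqq g(b)+\lambda\int\sgn(b-v(y))\,\dif\nu(y).
\]
By Theorem~\ref{t.kkt} or \eqref{e.slack}, there is a sign field $w$ for $v$ such that
\begin{equation}\label{e.split}
x-P(v(x))=\lambda\int_{\{y\,:\,v(y)=v(x)\}}w(x,y)\,\dif\nu(y)\qquad\text{for a.e.\ }x.
\end{equation}
Thus $|x-P(v(x))|\le\lambda m(v(x))$. If $v$ is diffuse, then $P\circ v$ is a.e.\ the identity, which proves the first claim.

Now let $V=v^{-1}(a)$. Averaging \eqref{e.split} over $V$ gives $c=P(a)$. So $w$ restricts to a $\lambda$-certificate for $\nu|_V$, and $|x-c|\le\lambda m$ a.e.\ on $V$. Let $b\ne a$ and $e\coloneqq\sgn(b-a)$. By convexity of the norm, $e\cdot(\sgn(b-z)-\sgn(a-z))\ge0$ for every $z$, and this quantity equals $1$ for $z\in\{a,b\}$. Hence
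\[
|P(b)-c|\ge e\cdot(P(b)-P(a))\ge|g(b)-g(a)|+\lambda(m+m(b)).
\]
This proves (3). Taking $b=v(x)$ gives $|x-c|\ge|g(v(x))-g(a)|+\lambda m$ for a.e.\ $x\notin V$, which completes (2).
\end{proof}

We construct critical functions by rescaling the minimizer just before it becomes constant, in analogy with the extinction profiles of the total variation flow \citep{ACDM02}. The following bound provides compactness.

\begin{lem}\label{l.bound}
Let $\nu$ be a probability measure and $R(\nu)<\lambda<\lambda_1(\nu)$. The function $v\coloneqq(u_{\nu,\lambda}-c_\nu)/G_\nu(u_{\nu,\lambda})$ has mean zero and satisfies
\[
G_\nu(v)=1,\qquad L_\nu(v)\ge\lambda,\qquad\|v\|_\infty\le\frac{\lambda}{\lambda-R(\nu)}.
\]
\end{lem}

\begin{proof}
Take $w$ from Theorem~\ref{t.kkt}; it is also a sign field for $v$. For a.e.\ $x$,
\[
(x-c_\nu)\cdot v(x)\ge(x-u_{\nu,\lambda}(x))\cdot v(x)=\lambda\int w(x,y)\cdot v(x)\,\dif\nu(y).
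\]
Integrating in $x$ gives $L_\nu(v)\ge\lambda G_\nu(v)=\lambda$. Since $v$ has mean zero, $\int|v(x)-v(y)|\,\dif\nu(y)\ge|v(x)|$, and so $\int|v|\,\dif\nu\le1$. As $w(x,y)\cdot v(x)\ge|v(x)-v(y)|-|v(y)|$, the display also yields $R(\nu)|v(x)|\ge\lambda|v(x)|-\lambda$.
\end{proof}

\begin{prop}[Existence]\label{p.exist}
A probability measure $\nu$ with $\lambda_1(\nu)>R(\nu)$ has a bounded critical function that commutes with every orthogonal map preserving $\nu$.
\end{prop}

\begin{proof}
Let $v$ be a weak limit point in $L^2$ of the functions of Lemma~\ref{l.bound} as $\lambda\uparrow\lambda_1(\nu)$. It is bounded, and $L_\nu(v)\ge\lambda_1(\nu)>0$. Since $G_\nu$ is convex and continuous, $G_\nu(v)\le1$. Thus $v$ is critical. The symmetries hold for $u_{\nu,\lambda}$ by uniqueness, and they pass to weak limits.
\end{proof}

\begin{prop}[Rigidity]\label{p.rigid}
Suppose that $\nu$ is not supported on a line and has a diffuse critical function. Then $\lambda_1(\nu|_A)>\lambda_1(\nu)$ for every Borel set $A$ with $0<\nu(A)<\nu(\Rd)$.
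\end{prop}

\begin{proof}
Let $v$ be diffuse and critical, put $\lambda\coloneqq\lambda_1(\nu)$, and suppose that $\nu|_A$ has a $\lambda$-certificate $w_{\mathrm{in}}$. Let $c$ be the centroid of $\nu|_A$, and let $\pi$ be as in Theorem~\ref{t.kkt}(2). By that theorem, $\pi_*\nu$ is $\lambda$-cohesive, so it has a $\lambda$-certificate $w_{\mathrm{out}}$. Since $c$ is an atom of $\pi_*\nu$, antisymmetry gives $w_{\mathrm{out}}(c,c)=0$. Define $w\coloneqq w_{\mathrm{in}}$ on $A\times A$, and $w(x,y)\coloneqq w_{\mathrm{out}}(\pi(x),\pi(y))$ elsewhere. Then $\lambda\int w(x,y)\,\dif\nu(y)$ equals $(x-c)+(c-c_\nu)$ on $A$ and $x-c_\nu$ off $A$. So $w$ is a $\lambda$-certificate for $\nu$, and by \eqref{e.slack} it is a sign field for $v$.

It follows that, for a.e.\ $y\notin A$, the measure $v_*(\nu|_A)$ is carried by the set $v(y)+\R\,w_{\mathrm{out}}(c,y)$. This measure is nonzero and has no atoms. Hence the set is a line $\ell$, and $\ell$ does not depend on $y$. Thus $v\in\ell$ almost everywhere, both on $A$ and off $A$. Since $v(x)\ne v(y)$ for a.e.\ $(x,y)$, the field $w$ is a.e.\ parallel to $\ell$. By \eqref{e.cert}, $\nu$ is then supported on a line, a contradiction.
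\end{proof}

\section{The example of a single ball}\label{s.one}

The lower bound in \citet[Proposition~2.7]{DM24} is the computation
\begin{equation}\label{e.id}
\frac{L_\sigma(\mathrm{id})}{G_\sigma(\mathrm{id})}=\frac{2\int|x|^2\,\dif\sigma(x)}{\iint|x-y|\,\dif\sigma(x)\,\dif\sigma(y)}=\gamma_d>1.
\end{equation}
In particular, $\kappa_d\ge\gamma_d>1$.

\begin{lem}\label{l.onecell}
Let $\nu$ be a uniform measure, of any mass, on $B_1(z)$. Every $\lambda$-cell for $\nu$ has center $z$ and radius at least $\kappa_d$, and so contains $B_1(z)$.
\end{lem}

\begin{proof}
Let $B$ be a $\lambda$-cell of radius $\rho$. If $B\subseteq\overline{B_1(z)}$, then $\lambda_1(\nu|_B)=\kappa_d\rho/\nu(B)=\kappa_d\lambda>\lambda$, which is impossible. Since the centroid of $B\cap B_1(z)$ is the center of $B$, Lemma~\ref{l.lens} now shows that this center is $z$. Hence $\rho>1$ and $\nu|_B=\nu$. Cohesion gives $\rho=\lambda\nu(\Rd)\ge\kappa_d$.
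\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.cont}(1)]
By Lemmas~\ref{l.level} and~\ref{l.onecell},
\begin{equation}\label{e.dich}
\text{every nonconstant $\lambda$-stationary function for $\sigma$ is diffuse.}
\end{equation}
This applies to $u_{\sigma,\lambda}$ for each $\lambda<\kappa_d$, so $\sigma$ is $\lambda$-shattered by Lemma~\ref{l.level}.
\end{proof}

\subsection{A formula in one variable}

Let $S,T$ be independent with density $ds^{d-1}$ on $(0,1)$, and let $\theta$ be uniform on the unit sphere. Let $\mathcal F$ be the set of bounded measurable functions $f\colon(0,1)\to(0,\infty)$, and define
\[
D(a,b)\coloneqq\E|a\e_1-b\theta|,\qquad h(t)\coloneqq\E[\e_1\cdot\sgn(t\e_1-\theta)],\qquad Hf(s)\coloneqq\E\,h\!\left(\frac{f(s)}{f(T)}\right).
\]
The function $h$ is the derivative of $D(\cdot,1)$. It is strictly increasing, and $h(0)=0$.

\begin{prop}\label{p.minmax}
We have
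\begin{equation}\label{e.minmax}
\kappa_d=\max_{f\in\mathcal F}\frac{2\E[Sf(S)]}{\E D(f(S),f(T))}=\min_{f\in\mathcal F}\ \esssup_{0<s<1}\frac{s}{Hf(s)}.
\end{equation}
If $f\in\mathcal F$ and $\kappa>0$ satisfy $Hf(s)=s/\kappa$ a.e., then $\kappa=\kappa_d$. Every maximizer in \eqref{e.minmax} satisfies this equation.
\end{prop}

\begin{proof}
Put $v_f(x)\coloneqq f(|x|)\sgn x$ and $w_f(x,y)\coloneqq\sgn(v_f(x)-v_f(y))$. The first quotient in \eqref{e.minmax} is $L_\sigma(v_f)/G_\sigma(v_f)\le\kappa_d$. By Proposition~\ref{p.exist}, some bounded critical function commutes with $\mathrm O(d)$, and so has the form $v_g$ with $g$ real-valued. Replacing $g$ by $|g|$ preserves $G_\sigma$ and does not decrease $L_\sigma$. By \eqref{e.dich}, $g$ vanishes only on a null set. So we may take $g\in\mathcal F$, which proves the first equality.

By rotational symmetry, $\int w_f(x,y)\,\dif\sigma(y)=Hf(|x|)\sgn x$ for $f\in\mathcal F$. If $g$ is any maximizer, then $v_g$ is diffuse, so its only sign field is $w_g$. Thus \eqref{e.cert} and \eqref{e.slack} give $Hg(s)=s/\kappa_d$.

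Finally, for all $f,g\in\mathcal F$,
\[
G_\sigma(v_g)\ge\iint w_f(x,y)\cdot(v_g(x)-v_g(y))\,\dif\sigma^{\otimes2}=2\E[g(S)Hf(S)],
\]
with equality if $g=f$. Taking $g$ to be a maximizer gives $\kappa_d\le\esssup s/Hf(s)$, and the second equality follows. If $Hf(s)=s/\kappa$, then taking $g=f$ shows that both expressions optimized in \eqref{e.minmax} equal $\kappa$ at $f$. Hence $\kappa=\kappa_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.kappa}(1)]
Take $f(s)=s$, so that $Hf(s)=\int\e_1\cdot\sgn(s\e_1-y)\,\dif\sigma(y)$. For $y'\in\R^{d-1}$ with $|y'|<1$, let $a\coloneqq\sqrt{1-|y'|^2}$ and $y_\pm\coloneqq(\pm a,y')$. Writing $\omega_d$ for the volume of $B_1(0)$ and integrating in the first coordinate, we find
\[
Hf(s)=\frac1{\omega_d}\int\big(|s\e_1-y_-|-|s\e_1-y_+|\big)\,\dif y'=\frac{s}{\omega_d}\int\frac{4a}{|s\e_1-y_-|+|s\e_1-y_+|}\,\dif y'.
\]
For $y'\ne0$, the last denominator is even and strictly convex in $s$. So $s/Hf(s)$ is strictly increasing on $(0,1]$. By Proposition~\ref{p.minmax}, $f$ is not a maximizer, whence $\kappa_d>\gamma_d$ by \eqref{e.id}. The same proposition gives $\kappa_d\le1/Hf(1)$.

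In the polar coordinates $y=\e_1-t\theta$, the unit ball is $\{0<t<2\theta_1\}$. Since $\E(\theta_1)_+^k$ is proportional to $\Gamma(\frac{k+1}2)/\Gamma(\frac{k+d}2)$, we obtain
\[
Hf(1)=\frac{\E(\theta_1)_+^{d+1}}{\E(\theta_1)_+^{d}}=\frac1{\overline\gamma_d}.
\]
By Stirling's formula, $\overline\gamma_d$ and $\gamma_d$ both tend to $\sqrt2$. Since $\overline\gamma_{d+2}/\overline\gamma_d=\frac{(2d+1)(2d+3)}{4d(d+2)}>1$, we have $\overline\gamma_d<\sqrt2$ for every $d$.
\end{proof}

\subsection{Dimension three}

\begin{proof}[Proof of Theorem~\ref{t.kappa}(2)]
Let $\Psi(z)\coloneqq\sum_{n\ge1}a_nz^n$. Replacing $\frac{n+1}{2n+3}$ by the larger number $\frac12$ in \eqref{e.rec} produces the Taylor coefficients of $1-\sqrt{1-4z/5}$. So $\Psi$ converges on $[0,5/4]$, and $\Psi<1$ on $[0,5/4)$. Also $\Psi(5/4)>1/2$. Hence the increasing function $2z+\Psi(z)$ takes the value $3$ at exactly one point $\kappa\in(1,5/4)$.

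Set $p(s)\coloneqq s(1-\Psi(\kappa s^2))$ for $s\in[0,1]$. Comparing coefficients shows that \eqref{e.rec} is equivalent to
\[
pp'+p=2s-2\kappa s^3.
\]
Write $\mathcal D\coloneqq t\frac{\dif}{\dif t}$, and let $y$ solve $\mathcal Dy=p(y)$ on $(0,1]$ with $y(1)=1$. Since $p(s)/s$ is bounded above and away from zero, $y$ is an increasing bijection of $(0,1]$. It satisfies
\begin{equation}\label{e.duffing}
(\mathcal D-1)(\mathcal D+2)y=-2\kappa y^3,\qquad(\mathcal D+2)y(1)=3-\Psi(\kappa)=2\kappa.
\end{equation}
Let $f\coloneqq y^{-1}$, so that $\PP(f(T)\le t)=y(t)^3$, and put $q(t)\coloneqq\E h(t/f(T))$.

For $d=3$, the variable $\theta_1$ is uniform on $[-1,1]$. This gives $h(t)=2t/3$ for $t\le1$ and $h(t)=1-1/(3t^2)$ for $t\ge1$, so $(\mathcal D+2)h(t)=2\min(t,1)$. Both $h(t)$ and $\min(t,1)$ are Lipschitz in $\log t$, and $f(T)$ has no atoms. We may therefore differentiate under the expectation to get
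\[
(\mathcal D+2)q(t)=2\E\min(t/f(T),1),\qquad(\mathcal D-1)(\mathcal D+2)q=-2y^3.
\]
Comparing with \eqref{e.duffing}, we see that $q-y/\kappa=\alpha t+\beta t^{-2}$ for some constants $\alpha,\beta$. Boundedness forces $\beta=0$, and $(\mathcal D+2)q(1)=2$ forces $\alpha=0$. Thus $Hf(s)=q(f(s))=s/\kappa$, and Proposition~\ref{p.minmax} gives $\kappa=\kappa_3$.
\end{proof}

\subsection{High dimensions}

\begin{proof}[Proof of Theorem~\ref{t.kappa}(3)]
In this proof $d$ is large, and all implied constants are absolute. Let $\overline s\coloneqq\E S=d/(d+1)$, $\xi\coloneqq S/\overline s-1$ and $\eta\coloneqq T/\overline s-1$. Then
\[
-1\le\xi\le\frac1d,\qquad\E\xi=0,\qquad\delta\coloneqq\E\xi^2=\frac1{d(d+2)},\qquad\E|\xi|^3=O(d^{-3}).
\]

\emph{Step 1.} We compare $D$ with $Q(a,b)\coloneqq\sqrt{a^2+b^2}$. We have $D=Q\,\varphi(2ab/Q^2)$, where $\varphi(\tau)\coloneqq\E\sqrt{1-\tau\theta_1}$ is even and concave. Since $(1-\theta_1)/2$ has the beta law with both parameters $\frac{d-1}2$, we have $\E(1-\theta_1)^{-1/2}=\frac{2d-3}{2d-4}\varphi(1)$. Hence $\varphi'(1)=-\varphi(1)/(4d-8)$. By concavity, for $a,b>0$,
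\begin{equation}\label{e.DQ}
Q(a,b)\le\frac{D(a,b)}{\varphi(1)}\le Q(a,b)+\frac{(a-b)^2}{(4d-8)Q(a,b)}.
\end{equation}

\emph{Step 2.} We evaluate the first quotient in \eqref{e.minmax} at $f_j(s)\coloneqq(s/\overline s)^j$, for $j=1,2$. With $a=f_j(S)$ and $b=f_j(T)$, the last term in \eqref{e.DQ} is $O((\xi^2+\eta^2)/d)$. On bounded sets,
\[
Q(1+\alpha,1+\beta)=\sqrt2\left(1+\frac{\alpha+\beta}2+\frac{(\alpha-\beta)^2}8\right)+O(|\alpha|^3+|\beta|^3).
\]
It follows that
\[
\E D(f_j(S),f_j(T))=\sqrt2\,\varphi(1)\left(1+\tfrac{j(j-1)}2\delta+\tfrac{j^2}4\delta+O(d^{-3})\right),
\]
while $\E[Sf_j(S)]=\overline s\,(1+\frac{j(j+1)}2\delta+O(d^{-3}))$. By \eqref{e.id} for $j=1$ and \eqref{e.minmax} for $j=2$,
\begin{equation}\label{e.lower}
\gamma_d=\frac{\sqrt2\,\overline s}{\varphi(1)}\left(1+\tfrac34\delta+O(d^{-3})\right),\qquad
\kappa_d\ge\frac{\sqrt2\,\overline s}{\varphi(1)}\left(1+\delta-O(d^{-3})\right).
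\end{equation}

\emph{Step 3.} We prove the matching upper bound. Let $F(z)\coloneqq z+\sqrt{1-z^2}$, $g(t)\coloneqq t+t^2/2$ and $Z\coloneqq g(\xi)-g(\eta)$, so that $|Z|\le3/4$. Since $F(z)^2+F(-z)^2=2$, the Cauchy--Schwarz inequality gives $\sqrt2\,Q(a,b)\ge aF(z)+bF(-z)$. By the symmetry between $S$ and $T$,
\begin{equation}\label{e.dual}
\E Q(f(S),f(T))\ge\sqrt2\,\E[f(S)F(Z)]\qquad\text{for every }f\in\mathcal F.
\end{equation}
We expand $F$ around $g(\xi)$. Using $\E g(\eta)=\delta/2$, $\E g(\eta)^2=\delta+O(d^{-3})$ and $F'(0)=-F''(0)=1$, we get
\[
\E[F(Z)\mid\xi]=F(g(\xi))-\delta+O(\delta|\xi|+d^{-3}).
\]
Moreover,
\[
F(g(\xi))-(1+\xi)=\frac{-\xi^3-\xi^4/2}{\sqrt{1-g(\xi)^2}+1-\xi^2/2}\ge\frac{|\xi|^3}4-O(d^{-3}),
\]
as is seen by treating $-1\le\xi\le0$ and $0\le\xi\le1/d$ separately. By Young's inequality, a term $O(\delta|\xi|)$ is at most $|\xi|^3/8+O(d^{-3})$. Hence, for an absolute constant $C$,
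\[
\E[F(Z)\mid\xi]\ge(1+\xi)(1-\delta)+\frac{|\xi|^3}8-Cd^{-3}\ge(1+\xi)(1-\delta-2Cd^{-3}).
\]
The last step uses that either $1+\xi\ge1/2$ or $|\xi|^3/8\ge Cd^{-3}$. Since $1+\xi=S/\overline s$, combining this with \eqref{e.minmax}, \eqref{e.DQ} and \eqref{e.dual} yields
\[
\kappa_d\le\frac{\sqrt2\,\overline s}{\varphi(1)}\left(1+\delta+O(d^{-3})\right).
\]
With \eqref{e.lower}, this gives $\kappa_d/\gamma_d=1+\delta/4+O(d^{-3})$.
\end{proof}

\section{Exact characterization of the clusters for two balls}\label{s.two}

A $\lambda$-cell for $\mu$ that misses one of the two balls is a $\lambda$-cell for the restriction of $\mu$ to the other, so Lemma~\ref{l.onecell} applies to it. The next two lemmas deal with sets that meet both balls.

\begin{lem}\label{l.both}
Let $\lambda\le2r$, and let $A$ be a Borel set that meets each of $U_-$ and $U_+$ in positive measure. If $\mu|_A$ is $\lambda$-cohesive, then $\mu(A)=1$.
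\end{lem}

\begin{proof}
Let $p_\pm\coloneqq2\mu(A\cap U_\pm)\in(0,1]$, and let $c_\pm$ be the centroid of $A\cap U_\pm$. If $\mu(A)<1$, then Lemma~\ref{l.cap} and $r\ge1$ give
\[
|c_+-c_-|>2r-(2-p_+-p_-)\ge r(p_++p_-)\ge\lambda\mu(A).
\]
This contradicts \eqref{e.twopart} for the measure $\mu|_A$.
\end{proof}

\begin{lem}\label{l.central}
Let $\lambda\le2\kappa_d$, and let $B$ be a $\lambda$-cell for $\mu$ whose center $c$ satisfies $c\cdot\e_1=0$. Then $\mu(B)=1$.
\end{lem}

\begin{proof}
The sets $B\cap U_\pm$ are mirror images of each other. If $c\ne0$, then by Lemma~\ref{l.lens} their centroids are $(1-\alpha)c\pm\alpha r\e_1$ with $\alpha>0$, and the centroid of $\mu|_B$ is not $c$. So $c=0$.

Let $\rho$ be the radius of $B$, and suppose that $\rho<r+1$. Write $x=(x_1,x')$ and $a\coloneqq\sqrt{1-|x'|^2}$. Each nonempty slice of $B\cap U_+$ at fixed $x'$ is an interval with endpoints
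\[
r-a\qquad\text{and}\qquad\min\left(r+a,\sqrt{\rho^2-|x'|^2}\right).
\]

\emph{Case 1: $\rho>1$.} The sum of the endpoints is either $2r>\rho$, or $r+\sqrt{\rho^2-|x'|^2}-a$. For $x'\ne0$, the latter exceeds $r+\rho-1\ge\rho$. So the centroids of $B\cap U_\pm$ are more than $\rho=\lambda\mu(B)$ apart, which contradicts \eqref{e.twopart}.

\emph{Case 2: $\rho\le1$.} For $x'\ne0$, the slice has length at most $\sqrt{\rho^2-|x'|^2}-1+a<\rho-|x'|^2$. Therefore
\[
\mu(B)<\frac1{\omega_d}\int_{\R^{d-1}}(\rho-|x'|^2)_+\,\dif x'=b_d\,\rho^{(d+1)/2}\le b_d\,\rho,\qquad b_d\coloneqq\frac{2\omega_{d-1}}{(d+1)\omega_d}.
\]
Since $\rho=\lambda\mu(B)$, Theorem~\ref{t.kappa}(1) gives
\[
1<\lambda b_d\le2\overline\gamma_db_d=\frac{4\,\Gamma(d+\frac12)}{\sqrt\pi\,(d+1)\,\Gamma(d)}.
\]
The right side equals $1$ for $d=2$. Passing from $d$ to $d+1$ multiplies it by $\frac{(d+1/2)(d+1)}{d(d+2)}<1$. This is again a contradiction.
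\end{proof}

\begin{prop}\label{p.tri}
Let $\lambda\le2\max(r,\kappa_d)$, and let $v$ be a nonconstant $\lambda$-stationary function for $\mu$ that commutes with the reflection in $\{x_1=0\}$. Then either $v$ is diffuse, or $\lambda\ge2\kappa_d$ and $v$ is constant on each of $U_-$ and $U_+$.
\end{prop}

\begin{proof}
Suppose that $v$ has a level set $V$ of mass $m>0$. By Lemma~\ref{l.level}, it agrees with a $\lambda$-cell $B$, whose center we call $c$. Since $v$ is nonconstant, $m<1$. If $B$ meets only one of the balls in positive measure, then by Lemma~\ref{l.onecell} the set $V$ is that ball, and $\lambda\ge2\kappa_d$. By symmetry, the other ball is a level set too.

Suppose that $B$ meets both balls in positive measure. Lemma~\ref{l.both} gives $\lambda>2r$, and so $\lambda\le2\kappa_d$. The interior of $B$ meets $\{x_1=0\}$, so $|c\cdot\e_1|<\lambda m$. The mirror image of $V$ is a level set of mass $m$, whose centroid is at distance $2|c\cdot\e_1|<2\lambda m$ from $c$. By Lemma~\ref{l.level}(3), it must be $V$ itself. Hence $c\cdot\e_1=0$, and Lemma~\ref{l.central} contradicts $m<1$.
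\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.cont}(2)]
Let $\lambda\ge2\kappa_d$. By Theorem~\ref{t.kkt}(2), $u_{\mu,\lambda}$ is constant on each ball. It has mean zero, so it equals $\pm a$ on $U_\pm$ for some $a\in\Rd$. On such functions, $J_{\mu,\lambda}$ is $|a-r\e_1|^2+\lambda|a|$ plus a constant. Hence $a=(r-\lambda/2)_+\e_1$. Combining this with \eqref{e.twopart}, we obtain
\begin{equation}\label{e.lc}
2r\le\lambda_{\mathrm c}\le2\max(r,\kappa_d).
\end{equation}
If $\lambda<\min(\lambda_{\mathrm c},2\kappa_d)$, then $u_{\mu,\lambda}$ is nonconstant, and it is symmetric by uniqueness. By Proposition~\ref{p.tri} it is diffuse, so $\mu$ is $\lambda$-shattered.
\end{proof}

\begin{prop}\label{p.crit}
If $r<\kappa_d$, then $2r<\lambda_{\mathrm c}<2\kappa_d$, and there is no Borel set $A$ with $0<\mu(A)<1$ such that $\mu|_A$ is $\lambda_{\mathrm c}$-cohesive.
\end{prop}

\begin{proof}
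By the computation leading to \eqref{e.twopart}, a function $v$ that is constant on each ball satisfies $L_\mu(v)\le2rG_\mu(v)$, with equality for $\e_1\1_{U_+}$. If we had $\lambda_{\mathrm c}=2r$, this last function would be critical. By Lemma~\ref{l.level}(1), $\mu|_{U_+}$ would then be $2r$-cohesive, which is false since $r<\kappa_d$. Thus $\lambda_{\mathrm c}>2r\ge r+1=R(\mu)$.

Proposition~\ref{p.exist} now provides a symmetric critical function. It is not constant on each ball, because $\lambda_{\mathrm c}>2r$. By \eqref{e.lc} and Proposition~\ref{p.tri}, it is diffuse. Proposition~\ref{p.rigid} gives the claim about $A$, and the choice $A=U_+$ gives $\lambda_{\mathrm c}<2\kappa_d$.
\end{proof}

\section{Stability properties}\label{s.stab}

Almost surely, the points $X_n$ are distinct and $\mu_N\to\mu$ weakly. We work on this event.

\subsection{Stability of $\lambda_1$}

The next proof transfers a function along a coupling, as in \citet[Section~6]{DM24}. Thanks to Lemma~\ref{l.bound}, convergence in the $\infty$-Wasserstein distance is not needed.

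\begin{prop}\label{p.cont}
If probability measures $\nu_N$ converge weakly to $\nu$ and $\supp\nu_N\subseteq\supp\nu$, then $\lambda_1(\nu_N)\to\lambda_1(\nu)$.
\end{prop}

\begin{proof}
Testing \eqref{e.ratio} with continuous functions gives $\liminf\lambda_1(\nu_N)\ge\lambda_1(\nu)$. Suppose that $\lambda_1(\nu_N)>\lambda>\lambda_1(\nu)$ along a subsequence. We have $\limsup R(\nu_N)\le R(\nu)<\lambda$. So Lemma~\ref{l.bound} provides uniformly bounded functions $v_N$ with $\int v_N\,\dif\nu_N=0$, $G_{\nu_N}(v_N)=1$ and $L_{\nu_N}(v_N)\ge\lambda$.

Choose couplings $(Y,Y_N)$ of $\nu$ and $\nu_N$ with $\E|Y-Y_N|\to0$, and set $\overline v_N(Y)\coloneqq\E[v_N(Y_N)\mid Y]$. Jensen's inequality gives $G_\nu(\overline v_N)\le1$. On the other hand, $L_\nu(\overline v_N)=2\E[Y\cdot v_N(Y_N)]\ge\lambda-o(1)$. This contradicts $\lambda>\lambda_1(\nu)$.
\end{proof}

Applying this to $\mu_N$ and to its normalized restrictions, we obtain that almost surely
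\begin{equation}\label{e.conv}
\lambda_1(\mu_N)\to\lambda_{\mathrm c},\qquad\lambda_1(\mu_N|_{U_\pm})\to2\kappa_d.
\end{equation}

\subsection{Large and small clusters}

\begin{prop}[Large clusters]\label{p.large}
Let $\eps>0$. Almost surely, for all sufficiently large $N$ and all $\lambda\ge0$, every $\lambda$-cluster with at least $\eps N$ elements is equal to $[N]$ if $r<\kappa_d$, and is one of $I_N^-,I_N^+,[N]$ if $r\ge\kappa_d$.
\end{prop}

\begin{proof}
Otherwise there are, along a subsequence, $\lambda_N$-clusters $V_N$ of mass $m_N\coloneqq|V_N|/N\ge\eps$ that are not of the stated form. Since $V_N\ne[N]$, we have $\lambda_N<\lambda_1(\mu_N)$. By Lemma~\ref{l.level}, $V_N=\{n\in[N]:X_n\in B^N\}$, where $B^N$ is a $\lambda_N$-cell for $\mu_N$. Passing to a further subsequence and using \eqref{e.conv}, we may assume that $\lambda_N\to\lambda\le\lambda_{\mathrm c}$, that $m_N\to m\ge\eps$, and that the centers of the $B^N$ converge to a point $c$.

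Let $B$ be the closed ball with center $c$ and radius $\lambda m$. Since $\mu(\partial B)=0$, the measures $\mu_N|_{B^N}$ converge weakly to $\mu|_B$. So $\mu|_B$ has mass $m$ and centroid $c$. It is $\lambda$-cohesive, because the inequality $L\le\lambda_NG$ passes to the limit on continuous functions. Thus $B$ is a $\lambda$-cell for $\mu$.

Suppose that $m=1$. Then $c=0$, and the radius of $B$ is $\lambda=\lambda_{\mathrm c}$. We have $\lambda_{\mathrm c}>r+1$: this follows from Proposition~\ref{p.crit} if $r<\kappa_d$, and from \eqref{e.lc} if $r\ge\kappa_d>1$. So $B^N$ eventually contains both balls, and $V_N=[N]$, a contradiction.

Suppose that $m<1$. By Proposition~\ref{p.crit} we have $r\ge\kappa_d$, so $\lambda\le2r$ by \eqref{e.lc}. By Lemma~\ref{l.both}, $B$ meets only one ball in positive measure, say $U_+$. By Lemma~\ref{l.onecell}, $B$ has center $r\e_1$ and radius $\lambda/2\in[\kappa_d,r]\subseteq(1,2r-1)$. So $B^N$ eventually contains $U_+$ and misses $U_-$. Then $V_N=I_N^+$, a contradiction.
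\end{proof}

\begin{prop}[Small clusters]\label{p.small}
There is an $\eps>0$ such that, with high probability, no $\lambda\ge0$ has a $\lambda$-cluster $V$ with $k_d<|V|\le\eps N$.
\end{prop}

\begin{proof}
Let $\Lambda\coloneqq2r+2$, so that $\lambda_1(\mu_N)\le\Lambda$. By Lemma~\ref{l.level}(2), whatever the value of $\lambda$, the points of a cluster of size $k<N$ are within distance $2\Lambda k/N$ of one another. A ball of radius $t$ has $\mu$-mass at most $t^d$. So for $k\ge2$, the probability that the sample contains $k$ such points is at most
\[
N\binom{N-1}{k-1}\left(\frac{2\Lambda k}N\right)^{d(k-1)}\le N\left(C\Big(\frac kN\Big)^{d-1}\right)^{k-1},\qquad C\coloneqq2e(2\Lambda)^d.
\]
Choose $\eps\in(0,1)$ with $C\eps^{d-1}\le1/2$. The sum of these bounds over $k_d<k\le\eps N$ is at most
\[
N^{1-(d-1)k_d}\sum_{k>k_d}(Ck^{d-1})^{k_d}\,2^{-(k-1-k_d)}.
\]
The series converges and $(d-1)k_d\ge2$, so this tends to zero.
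\end{proof}

\subsection{Proofs of Theorem~\ref{t.main} and Corollary~\ref{c.count}}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The statements about $\lambda_{\mathrm c}$ follow from \eqref{e.conv}, \eqref{e.lc} and Proposition~\ref{p.crit}. The set $[N]$ is a cluster for large $\lambda$. Propositions~\ref{p.large} and~\ref{p.small} therefore give part (1), as well as the inclusion $\mathcal T_N\subseteq\{I_N^-,I_N^+,[N]\}$ in parts (2) and (3).

By Lemma~\ref{l.level}(1) and Theorem~\ref{t.kkt}(2), the partition is $\{I_N^-,I_N^+\}$ exactly when
\[
\max\big(\lambda_1(\mu_N|_{U_-}),\lambda_1(\mu_N|_{U_+})\big)\le\lambda<\lambda_1(\mu_N).
\]
Together with \eqref{e.conv}, this completes part (2).

Now let $r=\kappa_d$, and let $\Delta_N$ be the distance between the centroids of $\mu_N|_{U_-}$ and $\mu_N|_{U_+}$. By parts (1) and (3) of Lemma~\ref{l.level}, the partition $\{I_N^-,I_N^+\}$ can occur only if $\lambda_1(\mu_N|_{U_+})\le\Delta_N$. We show that an imbalance between the two sample sizes can violate this inequality.

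Condition on $I_N^+$, and suppose that $N_+\coloneqq|I_N^+|\in[N/3,N/2]$. The points $X_n-r\e_1$, $n\in I_N^+$, are then independent with law $\sigma$. Let $\sigma_N$ be their empirical probability measure, and let $v$ be a bounded Borel critical function for $\sigma$. By \eqref{e.Lpairs}, both $L_{\sigma_N}(v)$ and $G_{\sigma_N}(v)$ are averages of a bounded function over pairs of these points. So their mean-square deviations from $L_\sigma(v)$ and $G_\sigma(v)$ are $O(1/N)$. The same holds for the deviation of $\Delta_N$ from $2r$. By Chebyshev's inequality, there is a constant $C>0$ such that, for large $N$ and with conditional probability at least $1/2$,
\[
\lambda_1(\sigma_N)\ge\kappa_d-CN^{-1/2}\qquad\text{and}\qquad\Delta_N\le2\kappa_d+CN^{-1/2}.
\]
If in addition $N_+\le N/2-C\sqrt N$, then for large $N$,
\[
\lambda_1(\mu_N|_{U_+})=\frac N{N_+}\lambda_1(\sigma_N)\ge\left(2+4CN^{-1/2}\right)\left(\kappa_d-CN^{-1/2}\right)>\Delta_N.
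\]
By the central limit theorem, $\PP(N/3\le N_+\le N/2-C\sqrt N)$ has a positive limit. This proves part (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.count}]
By \eqref{e.conv} and Lemma~\ref{l.level}(1), with high probability none of $I_N^-,I_N^+,[N]$ is a $\lambda$-cluster. By Theorem~\ref{t.main}, with high probability all $\lambda$-clusters thus have at most $k_d$ elements. This proves part (1) for $d\ge3$.

Let $d=2$. By \eqref{e.ratio}, the measure $\frac1N(\delta_x+\delta_y)$ is $\lambda$-cohesive if and only if $|x-y|\le2\lambda/N$. On the event above, Theorem~\ref{t.kkt}(2) and Lemma~\ref{l.level}(1) therefore show that $N-K_N$ equals the number $W_N$ of pairs of datapoints at distance at most $2\lambda/N$. A given pair has this property with probability $(2\lambda^2+o(1))N^{-2}$.

The $j$th factorial moment of $W_N$ is a sum over $j$-tuples of distinct pairs. The tuples of disjoint pairs contribute $\lambda^{2j}+o(1)$. Any other tuple forms a graph with a connected component of at least three vertices. A component with $\ell$ vertices contributes a factor $O(N^\ell N^{-2(\ell-1)})$, so these tuples contribute $o(1)$ in total. Hence $W_N$ converges in law to a Poisson variable with mean $\lambda^2$.

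For part (2), we use \citet[Proposition~6.3]{DM24}. It provides a coupling $(Y,Y_N)$ of $\mu$ and $\mu_N$ under which the mean of $|u_{\mu,\lambda}(Y)-u_{\mu_N,\lambda}(Y_N)|^2$ is at most a constant, depending only on $r$, times the $1$-Wasserstein distance between $\mu$ and $\mu_N$. So $(u_{\mu_N,\lambda})_*\mu_N$ almost surely converges weakly to $(u_{\mu,\lambda})_*\mu$. By Theorem~\ref{t.cont}(2), this limit has no atoms. It therefore charges $k$ open balls with disjoint closures. We take as groups the datapoints whose representatives lie in each of these balls.
\end{proof}

\section{Technical lemmas}\label{s.tech}

We finish with the two facts about centroids that were used above. Centroids in this section are taken with respect to the Lebesgue measure.

\begin{lem}\label{l.lens}
Let $B$ be a closed ball with center $c\ne z$ that meets $B_1(z)$ in positive measure and is not contained in $\overline{B_1(z)}$. Then the centroid of $B\cap B_1(z)$ is $c+\alpha(z-c)$ for some $\alpha>0$.
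\end{lem}

\begin{proof}
We may take $c=0$ and $z=t\e_1$ with $t>0$. By symmetry, the centroid lies on the first coordinate axis. Let $x^*$ be the reflection of $x$ in $\{x_1=0\}$. If $x_1>0$, then $|x-z|<|x^*-z|$. Pairing $x$ with $x^*$, we obtain
\[
\int_{B\cap B_1(z)}x_1\,\dif x=\int_Ex_1\,\dif x,\qquad E\coloneqq\{x\in B\ :\ x_1>0,\ |x-z|<1\le|x^*-z|\}.
\]
The hypotheses say that the radius $\rho$ of $B$ exceeds $|t-1|$. For $|t-1|<s<\min(\rho,t+1)$, the point $s\e_1$ lies in the interior of $E$. So the integral is positive.
\end{proof}

\begin{lem}\label{l.cap}
If $E\subseteq B_1(0)$ is a Borel set with $\sigma(E)=p\in(0,1)$, then the centroid of $E$ has norm less than $1-p$.
\end{lem}

\begin{proof}
We must show that $|\int_Ex\,\dif\sigma|<p(1-p)$. Neither side changes when $E$ is replaced by its complement in $B_1(0)$, so we may assume that $p\le1/2$. After a rotation, it suffices to bound $\int_Ex_1\,\dif\sigma$ from above.

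Let $\Phi$ be the distribution function of $x_1$ under $\sigma$. Its derivative is proportional to $(1-t^2)^{(d-1)/2}$, so $\Phi$ is strictly concave on $[0,1]$. Since $\Phi(0)=1/2$ and $\Phi(1)=1$, we have $\Phi^{-1}(q)<2q-1$ for $q\in(1/2,1)$. Among sets of measure $p$, the integral of $x_1$ is largest for a cap. Hence
\[
\int_Ex_1\,\dif\sigma\le\int_{1-p}^1\Phi^{-1}(q)\,\dif q<\int_{1-p}^1(2q-1)\,\dif q=p(1-p).\qedhere
\]
\end{proof}

\end{document}
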